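\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cFicx}{\mathcal F_{\rm icx}}
\newcommand{\cFicv}{\mathcal F_{\rm icv}}
\newcommand{\cFidcx}{\mathcal F_{\rm idcx}}
\newcommand{\sump}{\sum\nolimits'}

\title{On Hidden Convexity of Monotone Systems\\ and Propagation of Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, propagation of the increasing convex order by a deterministic control system is studied up to increasing changes of the individual variables, which we call scales. In fixed coordinates, Sootla showed that this order is propagated exactly when the system is monotone and its vector field is convex. We extend his theorem to continuous scales in which the domain is convex with nonempty interior, and then determine when a suitable scale exists. For the latter we assume that the vector field is $C^2$ on a compact box and points strictly inwards, that every interaction is either absent or nowhere zero, and that every state is affected by some other variable. For such a monotone system four properties are equivalent: propagation of the increasing convex order in some scale; propagation of the increasing concave order in some scale; contraction in a max-separable metric; and the impossibility of wiring the components into a multistable loop, even after a $C^1$-small perturbation. We apply the result to the genetic toggle switch.
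\end{abstract}

\section{Introduction}
Monotone control systems~\cite{AS} preserve an ordering of initial states and inputs. When the vector field is also convex, so is the flow. This was proved for differential equations in~\cite{Sar,LSW,HL,KMS} and used for control design in~\cite{RB}. Sootla~\cite{Soo} connected it with propagation of order by Markov processes~\cite{BR}. His Theorem~2 states that a system propagates the increasing convex ($\cFicx$) order if and only if it is monotone and its vector field is convex. He also gave counterparts for the increasing concave ($\cFicv$) and increasing directionally convex ($\cFidcx$) orders. Conditions for propagation of convexity by diffusions can be found in~\cite{JT,LM,JP}.

These criteria refer to fixed coordinates. Monotonicity survives an increasing change of each variable, whereas convexity does not. For instance, the toggle switch in~\cite[Example~1]{Soo} fails the convexity test, but becomes concave when one concentration is replaced by its reciprocal. This raises the question of which systems propagate the $\cFicx$-order in \emph{some} scale. A strictly monotone smooth function on a box can be made convex by transforming its arguments~\cite{SML}. For a dynamical system the same transformation acts on the arguments and on the values of the flow, and this creates obstructions.

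We first extend the theorem of~\cite{Soo} to scales that are only assumed continuous (Theorem~\ref{thm:scale}); the identity scale gives back the original equivalence. Our main result, Theorem~\ref{thm:main}, answers the existence question for $C^2$ systems on a compact box under Assumptions (A1) and (A2) below. A convexifying scale exists if and only if a concavifying one does, if and only if the system is monotone and contractive in a max-separable metric. Second derivatives of the vector field therefore play no role in the answer. That concavity leads to contraction is classical~\cite{Kra,Tho,Smi}, and the theorem shows that up to a change of scale the converse holds as well.

We then identify the obstruction. For a monotone $C^1$ system satisfying (A1), the metric fails to exist exactly when copies of the components can be wired into a multistable loop after arbitrarily small perturbations (Theorem~\ref{thm:loops}). Max-separable metrics were used as stability certificates by Coogan~\cite{Coo}. Converse theorems are available when the weights may depend on the whole state~\cite{KBC}. Manchester and Slotine~\cite[Problem~3]{MS} asked which monotone contracting systems have a separable metric; see also~\cite[Section~V]{RUM}. Theorem~\ref{thm:loops} answers the max-separable version of this question for scalar nodes and time-independent metrics, under (A1). It does not treat the sum-separable version.

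{\it Notation.} Vectors and signals are ordered componentwise. We write $z=(x,u)\in\R^{n+m}$, with $m=0$ allowed, and $\partial_j=\partial/\partial z_j$. The index $i$ always lies in $\{1,\dots,n\}$, and $\sump$ is the sum over $j\le n$, $j\ne i$. The supremum norm is $\|\cdot\|$, and $1_K$ is the indicator of $K$. Increasing means nondecreasing.

\section{Preliminaries}
\subsubsection{Monotone Systems and Scales}
We study the system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad (x,u)\in\cZ=\cD\times\cU .
\end{equation}
Here $f$ is continuous, and locally Lipschitz in $x$, locally uniformly in $u$. Inputs are measurable and take values in compact subsets of $\cU$. The solutions $\phi(t;x,u)$ are assumed to stay in $\cD$ for all $t\ge0$. The system is \emph{monotone} if $\phi(t;\cdot,\cdot)$ is increasing for every $t\geq0$. For a $C^1$ field on a box this is equivalent to $\partial_jf_i\ge0$ for all $j\ne i$, see~\cite{AS}.

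A function $g$ on a convex set is \emph{directionally convex} if it is continuous along segments and $g(p_2)+g(p_3)\le g(p_1)+g(p_4)$ whenever $p_1\le p_2,p_3\le p_4$ and $p_1+p_4=p_2+p_3$. Such a function is convex in each variable. The classes $\cFicx$, $\cFicv$ and $\cFidcx$ consist of the increasing functions that are convex, concave and directionally convex, respectively. We use two standard facts. First, on open convex sets in finite dimensions each class is defined by a local property and is closed under composition. Second, a function that is convex in each variable and bounded in modulus by $\delta$ on a cube is $C\delta$-Lipschitz on the concentric cube of half the size, where $C$ depends only on the cube.

\begin{defn}
A \emph{scale} is a map $h(z)=(h_1(z_1),\dots,h_{n+m}(z_{n+m}))$ on $\cZ$, with each $h_j$ continuous and strictly increasing on an interval, such that $h(\cZ)$ is convex and has nonempty interior. It is \emph{smooth} if $h_j\in C^3$ and $h_j'>0$ for all $j$. Let $\Phi_t(y,v)$ be the flow of~\eqref{sys} in the variables $(y,v)=h(x,u)$, and let $\cF$ be one of the three classes. The system \emph{propagates the $\cF$-order in the scale $h$} if $g\circ\Phi_t\in\cF$, as a function of the initial state and the input signal, for all $t\ge0$ and all smooth $g:\R^n\to\R$ in $\cF$.
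\end{defn}

Equivalently, every component of $\Phi_t$ belongs to $\cF$. For $h=\mathrm{id}$ this is the notion used in~\cite{Soo}. In one dimension, the orders obtained by changing the scale go back to Meyer~\cite{Mey}.

\subsubsection{Contraction and Loops}
The existence of a scale is studied under the following assumptions.
\begin{itemize}
\item[(A1)] $\cZ=\prod_{j\le n+m}I_j$ with $I_j=[a_j,b_j]$, $a_j<b_j$, and $f\in C^1(\cZ)$. Moreover, $f_i(z)>0$ if $z_i=a_i$, and $f_i(z)<0$ if $z_i=b_i$.
\item[(A2)] Each $\partial_jf_i$ with $j\le n+m$, $j\ne i$, is either identically zero or nowhere zero on $\cZ$. For every $i$, at least one of them is nowhere zero.
\end{itemize}

\begin{defn}
For functions $w_j$ on $I_j$, $j\le n$, put
\[
L_iw(z)=\sum_{j\le n}\partial_jf_i(z)\,w_j(z_j)-f_i(z)\,w_i'(z_i).
\]
A monotone system is \emph{separably contractive} if there are positive $w_j\in C^1(I_j)$ with $L_iw<0$ on $\cZ$ for all $i$.
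\end{defn}
This is the infinitesimal condition for contraction in the metric $\max_i|dx_i|/w_i(x_i)$, see~\cite{Coo}.

Next we describe what can be assembled from copies of the components. For $t>0$ and $u\in\cU$, let $\psi_i^{t,u}(x)$ be the value at time $t$ of the solution of
\[
\dot s=f_i(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_n,u),\qquad s(0)=x_i .
\]
Thus one component runs while its other arguments are held. Under (A1) this defines a $C^1$ map from $\cD$ into $(a_i,b_i)$, which we call a \emph{gate}. The variational equation gives, with integrands evaluated along the solution,
\begin{equation}\label{eq:gate}
\partial_i\psi_i^{t,u}=e^{\int_0^t\partial_if_i},\qquad
\partial_j\psi_i^{t,u}=\int_0^te^{\int_r^t\partial_if_i}\,\partial_jf_i\,dr\quad(j\ne i).
\end{equation}

\begin{defn}
Fix $k\le n$. The identity of $I_k$ and the constant maps $I_k\to I_j$, $j\le n$, are \emph{circuits}. If $C_j:I_k\to I_j$ are circuits for $j=1,\dots,n$, then so is $\psi_i^{t,u}(C_1,\dots,C_n):I_k\to I_i$. A circuit of the latter form with $i=k$ is a \emph{loop}. The system is \emph{robustly monostable} if no vector field in some $C^1$-neighbourhood of $f$ has a loop with more than one fixed point.
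\end{defn}

A fixed point $s$ of a loop $P$ is \emph{repelling} if $P'(s)>1$. Since $P$ maps $I_k$ into its interior, there is then a further fixed point on each side of $s$.

\section{Order Propagation up to a Change of Scale}
We begin with a given scale. Call $s$ a \emph{mobile level} of $x_i$ if $f_i(z)\ne0$ at some interior point $z$ of $\cZ$ with $z_i=s$. Assumptions (A1) and (A2) are not needed here.

\begin{thm}\label{thm:scale}
Let $h$ be a scale and let $\cF$ be $\cFicx$ (resp.\ $\cFicv$, $\cFidcx$). The following statements are equivalent:
\begin{enumerate}
\item The system~\eqref{sys} propagates the $\cF$-order in the scale $h$.
\item The system is monotone, each $h_i$ is differentiable at the mobile levels of $x_i$, and the functions given by
\begin{equation}\label{eq:F}
F_i(h(z))=\begin{cases}h_i'(z_i)f_i(z)&\text{if $z_i$ is a mobile level of $x_i$},\\0&\text{otherwise}\end{cases}
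\end{equation}
are convex (resp.\ concave, directionally convex) on the interior of $h(\cZ)$.
\end{enumerate}
\end{thm}

\begin{proof}
Consider a constant input in the interior of $\cU$. The map $\phi(t;\cdot,u)$ is continuous and injective, so by invariance of domain a trajectory that starts in the interior of $\cD$ stays there. If it meets a level of $x_i$ that is not mobile, then $x_i$ is constant near that time, by uniqueness for the scalar equation of $x_i$.

1) $\Rightarrow$ 2). Monotonicity is immediate. We show that $\Phi$ has a generator, using the averaging device from the theory of transformation groups~\cite{MZ}. For constant $v$ put $G_t(y,v)=\Phi_t(y,v)-y$. Its components are convex (or concave) in each variable and tend to zero locally uniformly as $t\to0$. Hence every interior point has a neighbourhood on which $G_t$ is $\frac12$-Lipschitz for all $t$ in some interval $[0,\tau]$. On this neighbourhood the map $\bar\Phi=\tau^{-1}\int_0^\tau\Phi_r\,dr$ satisfies $|\bar\Phi(y',v)-\bar\Phi(y,v)|\ge|y'-y|/2$. By the semigroup property,
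\[
\bar\Phi(\Phi_t(y,v),v)-\bar\Phi(y,v)=\frac1\tau\int_0^t(\Phi_{\tau+r}-\Phi_r)(y,v)\,dr=O(t).
\]
So $G_t/t$ is locally bounded as $t\to0$, and therefore locally equi-Lipschitz. Along some sequence $t_k\to0$ it converges locally uniformly on the interior to a continuous map $F$, whose components have the required convexity. Passing to the limit in
\[
\int_0^t\frac{G_{t_k}(\Phi_r,v)}{t_k}\,dr=\frac1{t_k}\int_0^{t_k}(\Phi_{t+r}-\Phi_r)\,dr
\]
shows that interior trajectories are $C^1$ in the new variables and solve $\dot y=F(y,v)$.

Let $z$ be an interior point with $f_i(z)\neq0$. The trajectory through $z$ is defined for small times of both signs. Along it, $x_i(t)$ is a local $C^1$ diffeomorphism and $h_i(x_i(t))$ is $C^1$. Thus $h_i$ is $C^1$ near every mobile level. The chain rule and the opening observation give~\eqref{eq:F}.

2) $\Rightarrow$ 1). For the same two reasons, interior trajectories with piecewise constant interior inputs solve $\dot y=F(y,v)$. The field $F$ is locally Lipschitz. Differentiating the monotone flow at $t=0$ shows that $F_i$ is increasing in every variable other than $y_i$. Take such a trajectory on $[0,t]$, and an open convex set that contains it, together with its input values, and has compact closure in the interior of $h(\cZ)$. On this set the components of the Euler step $y+\tau F(y,v)$ belong to $\cF$ for small $\tau$. For nearby data with the same switching times, the Euler iterates remain in the set and converge uniformly. Hence the components of $\Phi_t$ belong to $\cF$ locally, and so globally, as functions of the interior initial state and the finitely many interior input values.

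General data are approximated by averaging $v$ over dyadic subintervals of $[0,t]$ and contracting $(y,v)$ slightly towards a fixed interior point. These operations are affine and order preserving, and the inputs converge almost everywhere within a compact set. Continuous dependence for~\eqref{sys} completes the proof.
\end{proof}

Suppose that $f\in C^2$ and $h$ is smooth, and put $r_j=-h_j''/h_j'$. For any $C^2$ function $g$, the Hessian of $g\circ h^{-1}$ is congruent to $\nabla^2g+\operatorname{diag}(r_j\partial_jg)$. Take $g=h_i'f_i$ and use $h_i'''=(r_i^2-r_i')h_i'$. It follows that $F_i$ is convex (resp.\ concave) exactly when the quadratic form
\begin{equation}\label{eq:Q}
Q_i(\xi)=\xi^T\nabla^2f_i\,\xi+\sum_{j\le n+m}\partial_jf_i\,(r_j\xi_j^2-2r_i\xi_i\xi_j)-r_i'f_i\,\xi_i^2
\end{equation}
is nonnegative (resp.\ nonpositive) at every point. This is a linear matrix inequality in the functions $r_j$.

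The weights produced below will only be continuous. They are regularised by Friedrichs' commutator argument.

\begin{lem}\label{lem:smooth}
Assume (A1). Let $w_j\in C(I_j)$, $j\le n$, be positive and let $c>0$. Suppose that, for every $i$ and all fixed values of the coordinates other than $z_i$, we have $L_iw\le-c$ in the sense of distributions on $(a_i,b_i)$. Then there are polynomials $\tilde w_j$, positive on $I_j$, with $L_i\tilde w<0$ on $\cZ$ for all $i$.
\end{lem}

\begin{proof}
Let $\varrho$ be a smooth probability density with compact support in $(a_i,b_i)$. For $s\in I_i$ and $0<\delta<1$ put
\[
k_s(y)=\delta^{-1}\varrho\big((y-(1-\delta)s)/\delta\big),\qquad w_i^\delta(s)=\int w_ik_s .
\]
The support of $k_s$ lies in $(a_i,b_i)$, within $O(\delta)$ of $s$. So $w_i^\delta$ is smooth and positive on $I_i$, and tends to $w_i$ uniformly as $\delta\to0$. Regard $f_i$ as a function of its $i$th argument only. Testing the hypothesis with $k_s$ gives, at $z_i=s$,
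\[
\sum_{j\le n}\partial_jf_i\,w_j+\int w_i\,(f_ik_s)'\le-c+o(1).
\]
Since $(w_i^\delta)'(s)=-(1-\delta)\int w_ik_s'$, we also have
\[
\int w_i\,(f_ik_s)'+\frac{f_i(s)(w_i^\delta)'(s)}{1-\delta}
=\int\big(w_i(y)-w_i(s)\big)\big[(f_i(y)-f_i(s))k_s(y)\big]'dy=o(1),
\]
because the derivative of the square bracket is bounded in $L^1$. Both estimates are uniform on $\cZ$. Hence $L_iw^\delta\le-c+o(1)$. Fix a small $\delta$ and approximate $w^\delta$ by polynomials in $C^1$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $f\in C^2(\cZ)$ satisfy (A1) and (A2). The following statements are equivalent:
\begin{enumerate}
\item The system~\eqref{sys} propagates the $\cFicx$-order in some scale.
\item It propagates the $\cFicv$-order in some scale.
\item It propagates the $\cFicx$-order in one smooth real-analytic scale, and the $\cFicv$-order in another.
\item It is monotone and separably contractive.
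\item It is monotone and robustly monostable.
\end{enumerate}
\end{thm}

\begin{proof}
The equivalence of 4) and 5) is Theorem~\ref{thm:loops} below. Clearly 3) implies 1) and 2). The substitution $z\mapsto-z$ exchanges 1) and 2), and preserves 4) and the assumptions. Two implications remain.

4) $\Rightarrow$ 3). We may take $w_1,\dots,w_n$ to be polynomials. For $j>n$ let $w_j$ be a positive constant, so small that
\[
\ell_i:=L_iw+\sum_{j>n}\partial_jf_i\,w_j<0\quad\text{on }\cZ\text{ for all }i.
\]
For $M\in\R$ define an analytic scale by
\begin{equation}\label{eq:h}
h_j'(s)=\exp\Big(-M\int_{a_j}^s\frac{dy}{w_j(y)}\Big),
\end{equation}
so that $r_j=M/w_j$. With $\eta_j=\xi_j/w_j$, completing the squares in~\eqref{eq:Q} gives
\begin{equation}\label{eq:B}
Q_i(\xi)=\xi^T\nabla^2f_i\,\xi+MB_i(\xi),\qquad
B_i(\xi)=\sum_{j\ne i}w_j\,\partial_jf_i\,(\eta_j-\eta_i)^2-\ell_i\,\eta_i^2 ,
\end{equation}
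where the sum includes the inputs. Since $\partial_jf_i\ge0$ for $j\ne i$ and $\eta_j^2\le2(\eta_j-\eta_i)^2+2\eta_i^2$, there is $c>0$ with
\begin{equation}\label{eq:coercive}
B_i(\xi)\ge c\Big(\xi_i^2+\sum_{j\ne i}\partial_jf_i\,\xi_j^2\Big)\quad\text{on }\cZ .
\end{equation}
By (A2), the right side is uniformly positive definite in the variables on which $f_i$ depends. The Hessian of $f_i$ involves only these variables. Hence $Q_i\ge0$ for large positive $M$, and $Q_i\le0$ for large negative $M$. Theorem~\ref{thm:scale} gives 3).

1) $\Rightarrow$ 4). By Theorem~\ref{thm:scale} the system is monotone and the functions~\eqref{eq:F} are convex. We use the weights of Thompson's metric~\cite{Tho} based at the top corner of $h(\cD)$. Some care is needed because $h$ may degenerate at the boundary.

\emph{Regularity of the scale.} By (A2), every $s\in(a_i,b_i)$ is mobile. Freeze the other coordinates at interior values for which $f_i\ne0$ at $s$. Near $s$ we have $h_i'=(F_i\circ h)/f_i$. So $h_i$ is $C^1$, and then $h_i'$ is locally Lipschitz, because $F_i$ is. If $h_i'(s)=0$, the same formula gives $|h_i'(s')|\le C|h_i(s')-h_i(s)|$ near $s$. By Gronwall's inequality $h_i$ is then locally constant, which is impossible. Thus
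\[
W_i(s)=\frac{h_i(b_i)-h_i(s)}{h_i'(s)}
\]
is positive and locally Lipschitz on $(a_i,b_i)$.

\emph{Behaviour at the endpoints.} Freeze the other coordinates at any interior values, and let $\varphi(y)$ be $F_i$ as a function of $y=h_i(s)$. Then $W_i=(h_i(b_i)-y)f_i/\varphi$ near both endpoints. By (A1), the integral $\int dy/|\varphi|=\int ds/|f_i|$ converges at both endpoints.

Near the lower endpoint $\varphi$ is positive and convex, so it has a limit in $[0,\infty]$. A zero limit would give $\varphi(y)=O(y-h_i(a_i))$ and a divergent integral. Hence $W_i$ has a finite limit at $a_i$. Near the upper endpoint $-\varphi$ is positive and concave, so $-\varphi(y)/(h_i(b_i)-y)$ is increasing. It tends to infinity because the integral converges. Hence $W_i$ extends continuously to $I_i$, with $W_i(b_i)=0$.

\emph{The differential inequality.} Let $z$ be an interior point such that $h_i'$ is differentiable at $z_i$. Put $p_j=h_j(b_j)-h_j(z_j)$ for $j\le n$ and $p_j=0$ for $j>n$. For $0\le\tau<1$ let $z^\tau=h^{-1}(h(z)+\tau p)$. The function
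\[
\chi(\tau)=F_i(h(z)+\tau p)=(1-\tau)\,p_i\,\frac{f_i(z^\tau)}{W_i(z_i^\tau)}
\]
is convex. At $\tau=0$ the derivative of $z_j^\tau$ is $W_j(z_j)$ for $j\le n$, so $\chi(0)+\chi'(0)=p_i\,L_iW(z)/W_i(z_i)$. The inequality $\chi(0)+\tau\chi'(0)\le\chi(\tau)$ therefore reads
\[
\frac{\tau}{1-\tau}\,\frac{L_iW(z)}{W_i(z_i)}\le\frac{f_i(z^\tau)}{W_i(z_i^\tau)}-\frac{f_i(z)}{W_i(z_i)} .
\]
As $\tau\to1$ we have $z_i^\tau\to b_i$, and the first term on the right tends to $-\infty$, uniformly in $z$. Consequently $L_iW<0$, and $L_iW$ is bounded away from zero when $z_i$ ranges over a compact subset of $(a_i,b_i)$.

Finally, choose $\omega_j\in C^1(I_j)$ with $1\le\omega_j\le2$ and with $\omega_j'(a_j)$ and $-\omega_j'(b_j)$ large. By (A1), $L_i\omega\le-1$ whenever $z_i$ is close to an endpoint. For small $\varepsilon>0$ the weights $w=W+\varepsilon\omega$ are continuous and positive, and there is $c>0$ such that $L_iw\le-c$ for almost every $z_i$ and all interior values of the other coordinates. As $w_i$ is locally Lipschitz in $(a_i,b_i)$, this holds in the sense of distributions. It extends to boundary values of the other coordinates by continuity. Lemma~\ref{lem:smooth} gives 4).
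\end{proof}

It remains to relate contraction to loops. The next result is a nonlinear relative of the Chazan--Miranker theorem on asynchronous iterations~\cite{CM}, and it does not require (A2). The proof uses Schaefer's theorem~\cite[Section~9.2]{Eva}: a continuous map $N$ of a Banach space into itself that sends bounded sets to relatively compact sets has a fixed point, unless the solutions of $w=\theta N(w)$, $0\le\theta\le1$, form an unbounded set. The last step changes derivatives at finitely many points without moving those points, as in Franks' lemma~\cite{Fra}.

\begin{thm}\label{thm:loops}
Let the system~\eqref{sys} be monotone and satisfy (A1). The following statements are equivalent:
\begin{enumerate}
\item The system is separably contractive.
\item The system is robustly monostable.
\item No monotone vector field in some $C^1$-neighbourhood of $f$ has a loop with a repelling fixed point.
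\end{enumerate}
\end{thm}

\begin{proof}
1) $\Rightarrow$ 2). Assumption (A1) and the inequalities $f_iw_i'>\partial_if_i\,w_i+\sump|\partial_jf_i|\,w_j$ persist under $C^1$-small perturbations. Integrating them along a gate $\psi=\psi_i^{t,u}$ and using~\eqref{eq:gate}, we get
\[
w_i(\psi(x))>\sum_{j\le n}|\partial_j\psi(x)|\,w_j(x_j).
\]
By induction, every circuit $C:I_k\to I_j$ satisfies $|C'(s)|\,w_k(s)\le w_j(C(s))$, and the inequality is strict for loops. A loop thus strictly decreases the distance with line element $ds/w_k$, and cannot have two fixed points.

2) $\Rightarrow$ 3). A repelling fixed point is accompanied by two others.

3) $\Rightarrow$ 1). \emph{Step 1: a single component.} Fix $i$ and $s\in I_i$, and let
\[
S=\{(f_i(z),\partial_if_i(z)):z\in\cZ,\ z_i=s\}\subset\R^2 .
\]
We claim that the convex hull of $S$ contains no point $(0,q)$ with $q\ge0$. Otherwise take $q$ maximal. Then $(0,q)$ is a boundary point of the hull, so it is a convex combination of at most two points of $S$. Replacing $f_i$ by $f_i+\varepsilon(z_i-s)$ shifts $S$ by $(0,\varepsilon)$, so after an arbitrarily small monotone perturbation $q>0$.

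If these points have first coordinate zero, one of them has $\partial_if_i>0$, and a single gate has $s$ as a repelling fixed point. If not, they come from points $z^\pm$ with $f_i(z^+)>0>f_i(z^-)$. Start from $s$ and hold the other arguments as in $z^+$ for a short time $t$. Then hold them as in $z^-$ for the time $t'$ needed to return to $s$. As $t\to0$ we have $t'/t\to f_i(z^+)/|f_i(z^-)|$. By~\eqref{eq:gate}, the derivative of this loop at $s$ is $\exp((t+t')(q+o(1)))>1$. Both cases contradict 3), which proves the claim.

Separating the compact convex hull from the half-line $\{0\}\times[0,\infty)$ gives $\beta\in\R$ with $\partial_if_i<\beta f_i$ on $\{z_i=s\}$. The same $\beta$ works at nearby levels, so a partition of unity yields a smooth function $\beta_i(z_i)$ with this property on $\cZ$. Put $w_i^0=\exp\int\beta_i$. For some $\lambda>0$ and all $i$,
\begin{equation}\label{eq:w0}
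(\partial_if_i+\lambda)\,w_i^0\le f_i\,(w_i^0)'\quad\text{on }\cZ .
\end{equation}

\emph{Step 2: the gain operator.} Let $X$ be the disjoint union of $I_1,\dots,I_n$, so that a family $(w_j)_{j\le n}$ is a function on $X$. A \emph{history} of $s\in I_i$ is a path $z:[0,T]\to\cZ$, $T\ge0$, such that $z_i(0)=s$, $\dot z_i=-f_i(z)$, and the other coordinates are piecewise constant. The finitely many values of $z_j$ with $j\le n$, $j\ne i$, viewed as points of $X$, are its \emph{held values}. For bounded $w\ge0$ on $X$ define
\[
J(z,w)=\int_0^Te^{\int_0^t\partial_if_i(z(r))dr}\,\sump\partial_jf_i(z(t))\,w_j(z_j(t))\,dt,\qquad \Gamma w(s)=\sup_zJ(z,w),
\]
the supremum being over all histories of $s$. By~\eqref{eq:w0}, the exponential is at most $e^{-\lambda t}w_i^0(s)/w_i^0(z_i(t))\le Ce^{-\lambda t}$. So $\Gamma$ is nonnegative, increasing, subadditive, positively homogeneous, and Lipschitz in the supremum norm.

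We need the following \emph{transfer property}. For every $\eta>0$ there is $\delta>0$ such that, if $s,s'\in I_i$ and $|s-s'|<\delta$, then every history $z$ of $s$ can be matched by a history $z'$ of $s'$ that uses no new held values and satisfies $|J(z,w)-J(z',w)|\le\eta\|w\|$ for all $w$.

To prove it, first cut $z$ at a time $T_0=T_0(\eta)$ beyond which the integral contributes at most $\eta\|w\|/2$. Define $z'$ by keeping the other coordinates and solving for $z_i'$ from $s'$, stopping earlier if an endpoint of $I_i$ is reached. By Gronwall's inequality, $|z_i-z_i'|\le e^{CT_0}\delta$. If $z'$ stops earlier, then $z_i$ is within this distance of an endpoint. By (A1) it moves towards that endpoint with speed bounded below, so $z$ ends within a further time $O(e^{CT_0}\delta)$. Uniform continuity of $\nabla f$ now gives the property.

It follows that $\Gamma$ sends a bounded set of nonnegative functions, continuous or not, to a bounded equicontinuous set.

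\emph{Step 3: an alternative.} Apply Schaefer's theorem to $N(w)=w^0+\Gamma|w|$ on $C(X)$. Suppose first that $N$ has a fixed point $w=w^0+V$, where $V=\Gamma w\ge0$. Fix the coordinates other than $z_i$, and let $\sigma_t$ be the forward flow of $\dot s=f_i$. A history of $\sigma_t(s)$ may return to $s$ in time $t$ and continue with any history of $s$. Hence, uniformly in $s$,
\[
V_i(\sigma_t(s))-V_i(s)\ge t\Big(\partial_if_i\,V_i+\sump\partial_jf_i\,w_j\Big)+o(t).
\]
Multiply by a test function $k\ge0$, integrate, and divide by $t$. After a change of variables the left side tends to $-\int V_i(f_ik)'$. Together with~\eqref{eq:w0}, this gives $L_iw\le-\lambda w_i^0$ in the sense of distributions. Then 1) follows from Lemma~\ref{lem:smooth}.

Otherwise there are $w^k=\theta_k(w^0+\Gamma w^k)\ge0$ with $\|w^k\|\to\infty$. By compactness, a subsequence of $w^k/\|w^k\|$ converges to some $g\in C(X)$ with
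\[
g\ge0,\qquad\|g\|=1,\qquad g=\theta\,\Gamma g\quad\text{for some }\theta\in(0,1].
\]
We show that this contradicts 3). Fix $\varepsilon\in(0,1)$, and choose $\mu>0$ with $(1+\varepsilon)(1-2\mu)>1$.

\emph{Step 4: reduction to finitely many values.} Let $\chi=1_{\{g>0\}}$. If $g(s)=0$, then $J(z,g)=0$ for every history $z$ of $s$. Since $z$ has finitely many held values, also $J(z,\chi)=0$. Thus the continuous function $\Gamma\chi$ vanishes wherever $g$ does. By compactness there is $c>0$ with $\Gamma\chi\le\mu$ on $\{g\le c\}$. Choose $\eta\in(0,1)$ with $\eta\|\Gamma\chi\|\le\mu c$, and let $K=\{g\ge\eta\}$, a nonempty compact set. Considering the cases $g\le c$ and $g>c$ separately, we find $\eta\,\Gamma\chi\le\mu g$ on $K$. Since $g\le g1_K+\eta\chi$, it follows that
\[
\Gamma(g1_K)\ge\Gamma g-\eta\,\Gamma\chi\ge(1-\mu)g\quad\text{on }K .
\]
So each $s\in K$ has a history $z^s$ with
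\begin{equation}\label{eq:cert}
J(z^s,g1_K)>(1-2\mu)\,g(s).
\end{equation}
By the transfer property, the same held values serve all points near $s$. As $K$ is compact, we can choose the $z^s$ so that all their held values lie in one finite set $H$. The set $G=H\cap K$ is nonempty by~\eqref{eq:cert}. Define the nonnegative matrix $A_{sp}=J(z^s,1_{\{p\}})$, $s,p\in G$. By~\eqref{eq:cert}, $Ag\ge(1-2\mu)g$ on $G$. Hence $A$ has spectral radius at least $1-2\mu$.

\emph{Step 5: closing the loop.} Read from $T$ back to $0$, the history $z^s$ is a nonempty chain of gates that starts at a constant and ends at $s$. Replace each held value $p\in G$ in this chain by a variable $\zeta_p$, and call the output $\Psi_s(\zeta)$. The map $\Psi=(\Psi_s)_{s\in G}$ fixes $\zeta^*=(p)_{p\in G}$. By~\eqref{eq:gate}, its Jacobian there is $A$.

For $j\le n$ choose a smooth increasing diffeomorphism $\kappa_j$ of $I_j$ with $|\kappa_j'-1|\le\varepsilon$, which fixes the points of $H\cap I_j$ and has derivative $1+\varepsilon$ at them. It suffices to choose $\kappa_j'-1$ with these values and bounds, and with zero integral between consecutive points of $(H\cap I_j)\cup\{a_j,b_j\}$. Obtain $\tilde f_i$ from $f_i$ by substituting $\kappa_j(x_j)$ for $x_j$, for all $j\ne i$. The field $\tilde f$ is monotone and satisfies (A1). It tends to $f$ in $C^1$ as $\varepsilon\to0$, whatever the set $H$.

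The same chains, formed with $\tilde f$, give a map $\tilde\Psi$ that fixes $\zeta^*$ and has Jacobian $\tilde A=(1+\varepsilon)A$. The spectral radius of $\tilde A$ exceeds one, so the traces of its powers are unbounded. Hence $(\tilde A^k)_{ss}>1$ for some $k\ge1$ and $s\in G$. Consider the $s$th component of $\tilde\Psi^k$ as a function of $\zeta_s$, with the other variables frozen at $\zeta^*$. It is a loop of $\tilde f$ with the repelling fixed point $s$. For small $\varepsilon$ this contradicts 3).
\end{proof}

\begin{exmp}
Consider the symmetric genetic toggle switch~\cite{GCC} with Hill coefficient $1<q\le3$:
\[
\dot x_1=R(x_2)-x_1,\qquad \dot x_2=R(x_1)-x_2,\qquad R(s)=\frac{\alpha}{1+s^q},\quad\alpha>0 .
\]
Take $\cD=[a,b]^2$ with $b>\alpha$ and $0<a<R(b)$. In the variables $(x_1,-x_2)$ the system is monotone and satisfies (A1) and (A2). Its field is neither convex nor concave, since either property would force $R$ to be affine. We claim that it propagates the $\cFicx$-order in some scale if and only if
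\[
\alpha<\alpha_q:=q\,(q-1)^{-1-1/q}.
\]

In the original variables, separable contraction means
\begin{equation}\label{eq:toggle}
|R'(x_j)|\,w_j(x_j)<w_i(x_i)+w_i'(x_i)\,(R(x_j)-x_i),\qquad\{i,j\}=\{1,2\}.
\end{equation}
Take $w_1(s)=w_2(s)=w(s)=s^{(3-q)/2}$. This function is concave, so the right side of~\eqref{eq:toggle} is at least $w(R(x_j))$. Moreover,
\[
\frac{|R'(s)|\,w(s)}{w(R(s))}=q\,\alpha^{(q-1)/2}\Big(\frac{s}{1+s^q}\Big)^{(q+1)/2}\le\Big(\frac{\alpha}{\alpha_q}\Big)^{(q-1)/2},
\]
with equality at $s^q=1/(q-1)$. So~\eqref{eq:toggle} holds if $\alpha<\alpha_q$. If $\alpha\ge\alpha_q$, the equilibrium $(s,s)\in\cD$ has $s^q\ge1/(q-1)$, and hence $|R'(s)|=qs^q/(1+s^q)\ge1$. At this point~\eqref{eq:toggle} would give $w_2(s)<w_1(s)<w_2(s)$. The claim follows from Theorem~\ref{thm:main}. Thus a convexifying scale exists exactly as long as the symmetric equilibrium is exponentially stable.
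\end{exmp}

\section{Remarks on the Assumptions and on Generic Systems}
If interactions may vanish on part of the box, there is still an exact criterion for smooth scales. It contains one additional pointwise condition.

\begin{prop}
Let $f\in C^2(\cZ)$ satisfy (A1). The system propagates the $\cFicx$-order in some smooth scale if and only if it is monotone and robustly monostable, and there is a constant $C$ such that
\begin{equation}\label{eq:local}
\xi^T\nabla^2f_i(z)\,\xi\ge-C\Big(\xi_i^2+\sum_{j\ne i}\partial_jf_i(z)\,\xi_j^2\Big)\qquad\text{for all }i,\ z\in\cZ,\ \xi\in\R^{n+m}.
\end{equation}
\end{prop}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:loops} and~\ref{thm:scale}, together with~\eqref{eq:h}--\eqref{eq:coercive}. For necessity, note that the implication 1) $\Rightarrow$ 4) of Theorem~\ref{thm:main} used (A2) only to show that $h_i'$ exists and is positive and locally Lipschitz. So the system is monotone and separably contractive, and hence robustly monostable. Finally, \eqref{eq:local} follows from $Q_i\ge0$ and $2|\xi_i\xi_j|\le\xi_i^2+\xi_j^2$.
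\end{proof}

For a generic system the perturbation in the definition of robust monostability is not needed.

\begin{prop}
Consider the monotone $C^2$ fields on a fixed box that satisfy (A1) and (A2) and have a fixed pattern of nonzero interactions, with the $C^1$ topology. The fields that propagate the $\cFicx$-order in some scale, and the fields that have a loop with a repelling fixed point, form two disjoint open sets with dense union.
\end{prop}

\begin{proof}
The first set is open by statement 4) of Theorem~\ref{thm:main}. The second is open because loops depend continuously on $f$ in $C^1$, and repelling fixed points persist. The sets are disjoint by Theorem~\ref{thm:loops}. If $f$ is not in the first set, then Step~1 or Step~5 of that theorem produces arbitrarily close fields with a repelling fixed point of a loop. Both perturbations preserve $C^2$ regularity, (A1), (A2) and the pattern of interactions.
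\end{proof}

The following scalar systems show the limits of Theorem~\ref{thm:main}.

\emph{Forward invariance cannot replace (A1).} The system $\dot x=x^2+u$ with $\cD=[-2,1]$ and $\cU=[-2,-1]$ is monotone and convex, and leaves $\cD$ invariant. It has two equilibria for $u=-1$, so it is not contractive.

\emph{Assumption (A2) cannot be dropped.} Let $\dot x=-x+\sigma(u)$ on a large interval, where $\sigma$ is smooth, increasing and nonconstant, but constant near the top of $\cU$. The system is separably contractive. At a level where $h_1'>0$, the function~\eqref{eq:F} is increasing and nonconstant in the input, but constant near the top. So it is not convex in any scale.

\emph{Monostability for each constant input is not enough.} Let $f=(u-x)\exp(\frac14u\sin5x)$ with $\cD=[-2,2]$ and $\cU=[-1,1]$. This system is monotone and satisfies (A1) and (A2). For each constant input it has a globally exponentially stable equilibrium. However, $L_1w(0,1)+L_1w(0,-1)=w(0)/2>0$ for every positive $w$, so no scale makes it convex.

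\emph{The $\cFidcx$-order cannot be added to the list.} The system $\dot x=-x+\log(u_1+u_2)$ with $\cD=[0,2]$ and $\cU=[1,2]^2$ satisfies the assumptions and statement 4). At a level where $h_1'>0$, the function~\eqref{eq:F} has strictly negative mixed differences in the two inputs, whatever the scale.

\section{Conclusion and Discussion}
The equivalence between propagation of the $\cFicx$-order and convex monotone dynamics has been extended from fixed coordinates to continuous scales. For monotone $C^2$ systems satisfying (A1) and (A2), hidden convexity, hidden concavity, max-separable contraction and robust monostability are the same property, and~\eqref{eq:h} turns contraction weights into an explicit scale. On a general domain, smooth convexifying scales of a monotone $C^2$ system are still described by the linear matrix inequality $Q_i\ge0$. We do not have a dynamical criterion for its solvability without (A1), nor an analogue of Theorem~\ref{thm:main} for diffusions.

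\end{document}
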